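# Quorum Aggregation in Hierarchical Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical Bayesian optimization combines an ensemble of Gaussian process models, some of which may be badly misspecified. The existing regret guarantee for robust aggregation needs a majority of models that are accurate on the whole domain, knowledge of their errors, and a geometric assumption on their proposals. We remove all three requirements. Our rule only needs every *small set of points* to be fitted by a fraction $\alpha$ of the ensemble. The fitting models may change with the set, so every model may be an outlier. If the models have information gain at most $\gamma$ and sets of $21\gamma/\alpha$ points are fitted up to an unknown error $\rho$, the regret is $O(\beta\sqrt{\gamma T/\alpha}+\rho T\sqrt\gamma)$. This is independent of the ensemble size, and the confidence parameter $\beta$ is logarithmic on finite domains. We determine the required set size up to a constant factor in terms of model capacity, and show that regret can be linear below it. We also give a decision-level rule that needs no geometric assumption, together with a lower bound on its overhead.

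## 1 Introduction

Bayesian optimization (BO) minimizes an expensive function with the help of a Gaussian process (GP) surrogate. Since the right kernel is rarely known, hierarchical BO keeps an ensemble of GPs and aggregates their advice, traditionally by averaging [2].

Margraf et al. [1] observed that a few poor models can spoil an average. They let each model propose a point and evaluate the medoid of the proposals. Their main theorem bounds the regret in terms of the error $\rho$ of an accurate majority.

That guarantee has three limitations. First, it assumes that accurate models propose nearby points and that the others propose distant ones. Without this assumption the medoid can have linear regret (Proposition 1). Second, each model must know its own error, and with distinct kernels the bound grows as the square root of the ensemble size. Third, it needs models that are accurate everywhere. If each model fails on a small region of its own, it says nothing.

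We show that a local property of the ensemble suffices. Our **contributions** are:

- A regret bound that depends on how well the ensemble fits small sets of points (Theorem 1). It allows arbitrary kernels, needs no majority and no knowledge of the errors, and does not depend on the ensemble size.
- Lower bounds showing that the required set size is optimal up to a constant, and the stochastic term up to the confidence parameter (Theorem 3).
- A decision-level rule that tolerates any minority of arbitrary outliers (Theorem 2), and a proof that black-box rules need both its overhead and its strict majority (Theorem 4).

## 2 Hierarchical Bayesian Optimization

An unknown function $f:\mathcal X\to\mathbb R$ attains its minimum $f^\star$ at $x^\star$. In round $t=1,\dots,T$ we choose $x_t$ and observe $y_t=f(x_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,1)$. Another fixed noise variance only changes constants. The regret is $R_T=\sum_t(f(x_t)-f^\star)$.

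An ensemble consists of kernels $k_1,\dots,k_M$ and a probability vector $\pi$, for example uniform weights on draws from a hyperprior. Member $j$ has the hypothesis class $\mathcal F_j=\{g:\|g\|_{k_j}\le B\}$, a ball in its reproducing kernel Hilbert space. Its global error and maximum information gain [3] are

$$\varepsilon_j=\min_{g\in\mathcal F_j}\|f-g\|_\infty,\qquad \gamma_T(k_j)=\sup_{x_1,\dots,x_T}\tfrac12\ln\det\big(I+[k_j(x_s,x_t)]_{s,t}\big).$$

We assume $|f|\le 2B$. This loses nothing against [1], where $k_j(x,x)\le1$ and some $\varepsilon_j\le\rho$. There $|f|\le B+\rho$, and if $\rho>B$ then every algorithm has $R_T\le4\rho T$.

## 3 Related Work

One line of work treats a single model with error $\varepsilon$. Bogunovic and Krause [4] obtain the penalty $\varepsilon T\sqrt{\gamma_T}$, with extra logarithms when $\varepsilon$ is unknown. Camilleri et al. [6] handle misspecification on finite domains by experimental design. For linear kernels the penalty is optimal up to logarithms [5]. For Matérn-type kernels and known $\varepsilon$, Maran and Szepesvári [7] obtain $\tilde O(\sqrt{\gamma_TT}+\varepsilon T)$ through the domain splitting of Janz et al. [8], which we also use in Corollary 3.

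A second line selects among models. Ziomek et al. [9] eliminate priors by their prediction errors and pay a factor $\sqrt M$ when one prior is correct. Against a black-box learner with regret $c\sqrt T$ and unknown $c$, Pacchiano et al. [10] obtain $\tilde O(cM\sqrt T+c^2\sqrt{MT})$, and the quadratic dependence on $c$ is unavoidable in general [11]. In unstructured bandits, the proportion of optimal arms can replace the number of arms [12]. All these results, like [1], compare with a fixed good model or arm.

Several of our tools are borrowed. Predicting only when the regression weights are small comes from Strehl and Littman [13], and training only on uncertain points is used against misspecification in [14]. Letting a committee choose the queries goes back to [15]. Keeping a design independent of its own noise follows [16, 17]. Our hashing construction is the standard example of small probabilistic rank [18]. Our decision-level rule combines regret balancing [10] with the intersection argument of quorum systems [19]. We know of no earlier regret bound under the local condition introduced next.

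## 4 Locally Misspecified Ensembles

In [1], each member proposes the maximizer of the enlarged-confidence acquisition function of [4], which uses $\varepsilon_j$. Suppose that the kernel is shared and that a set $G$ of more than $M/2$ members has $\varepsilon_j\le\rho$. Under a curvature and separation assumption, [1, Theorem 2] shows that with probability $1-\delta$ the medoid has regret

$$O\Big(B\sqrt{\gamma_TT}+\sqrt{(\ln(1/\delta)+\gamma_T)\gamma_TT}+\rho T\sqrt{\gamma_T}\Big).\tag{1}$$

For distinct kernels, all three terms acquire a factor $\sqrt{|G|}$ [1, Theorem 3]. The geometric assumption cannot simply be dropped. All proofs are in Appendix A.

**Proposition 1** (Failure of the medoid)**.** *There are three such members with $\varepsilon_1=\varepsilon_2=0$ for which the medoid has $R_T=T$ with probability at least $1-\delta$.*

The majority condition asks for one group of members that fits all points. We exchange the quantifiers and consider only small sets.

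**Definition 1** (Local misspecification)**.** *For $p\in\{2,\infty\}$, let $\rho_p(s,\alpha)$ be the smallest $r\ge0$ such that every $Z\subseteq\mathcal X$ with $|Z|\le s$ satisfies*

$$\pi\Big(\Big\{j:\ \min_{g\in\mathcal F_j}\|f-g\|_{\ell_p(Z)}\le r\Big\}\Big)\ge\alpha .$$

The majority condition gives $\rho_\infty(s,1/2)\le\rho$ for every $s$, but the converse fails. Take $f\in\mathcal F_k$ and disjoint regions $E_1,\dots,E_M$, and let $k_j$ be $k$ set to zero whenever an argument lies in $E_j$. Then $\varepsilon_j\ge\sup_{E_j}|f|$ for every $j$, while uniform weights give $\rho_\infty(M/2,1/2)=0$.

## 5 Quorum Aggregation

### 5.1 Acquisition Level Aggregation

Our members predict only where they can do so stably.

**Definition 2** (Stencils and capacity)**.** *Fix $A\ge1$. Member $j$ resolves $x$ from a list $(z_1,\dots,z_r)$ at resolution $n$ if some $a\in\mathbb R^r$, called a stencil, satisfies*

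$$\|a\|_2\le1,\qquad\|a\|_1\le A,\qquad\Big\|k_j(x,\cdot)-\sum_ia_ik_j(z_i,\cdot)\Big\|_{k_j}\le n^{-1/2}.$$

*A list is irredundant if no entry is resolved from its predecessors. A pair $(N,A)$ with $N\ge1$ is admissible if, for every member and every integer $n\le\alpha T/N$, each irredundant list with $rn\le T$ has length $r\le N$. We call $N$ a capacity.*

Algorithm 1 takes $B,T,\delta$, a level $\alpha\in(0,1]$ and an admissible pair. Set

$$H=\min\Big\{N,\ \max_j\ln|\{k_j(x,\cdot):x\in\mathcal X\}|\Big\},\qquad\beta=4B+4\sqrt{H+\ln(12T/\delta)},$$

$$D=N/\alpha,\qquad \tau=\alpha/3,\qquad L=\lfloor\log_4(T/D)\rfloor,\qquad n_\ell=4^\ell,\qquad w_\ell=\beta2^{-\ell}.$$

In phase $\ell$, each member holds a claimed upper bound $U_j$ on $f$, and a set $\mathcal V$ of members may vote. The *supporters* of a pair $(x,u)$ are the $j\in\mathcal V$ with $U_j(x)\le u$. The pair *has a quorum* if its supporters have weight at least $\tau$.

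To *audit* $(x,u)$, evaluate $x$ up to $n_\ell$ times. The audit *fails* as soon as the running sum of $y-u$ exceeds $n_\ell w_\ell/2$, and the supporters are then removed from $\mathcal V$. Otherwise it *passes*.

> **Algorithm 1** (Quorum aggregation)
>
> Start with an arbitrary $\hat x$, with $v=2B$, and with $U_j\equiv2B$. For $\ell=0,\dots,L$:
>
> 1. *Improve.* Reset $\mathcal V$ to the whole ensemble. While some $(x,v-2w_\ell)$ has a quorum, audit it. On a pass, set $\hat x\leftarrow x$ and $v\leftarrow v-w_\ell$. If $\ell=L$, skip Steps 2 and 3.
> 2. *Learn.* Give each member an empty list $Z_j$. Let $J(x)$ be the set of all members, voting or not, that do not currently resolve $x$ from $Z_j$ at resolution $n_{\ell+1}$. While there is an $x$ such that $\pi(J(x))\ge\tau$ and $(x,v+2w_\ell)$ has a quorum, audit this pair. On a pass, take a *block* of $n_{\ell+1}$ fresh evaluations of $x$, store their mean $\bar y(x)$, and append $x$ to $Z_j$ for all $j\in J(x)$.
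> 3. *Predict.* Set $U_j(x)=\sum_ia_i\bar y(z_i)+w_{\ell+1}$, where $a$ is the stencil of least Euclidean norm for $x$ on $Z_j=(z_i)_i$. If there is no stencil, set $U_j(x)=\infty$.
>
> Evaluate $\hat x$ in all remaining rounds, and stop after $T$ evaluations. Points are chosen by a fixed rule that ignores the block means of the running phase.

**Theorem 1** (Regret of quorum aggregation)**.** *For every ensemble and every $f$ with $|f|\le2B$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$R_T\le650\,\beta\sqrt{NT/\alpha}+64\,T\Lambda,\qquad\Lambda:=\min\big\{A\,\rho_\infty(7N/\alpha,\alpha),\ \rho_2(7N/\alpha,\alpha)\big\}.$$

The proof rests on a count. A member's standing in one phase depends on $f$ only at the previous block points, at the points where audits fail, and at $x^\star$. There are at most $7N/\alpha$ such points. The members that fit them can be identified in hindsight, and enough of them keep their vote to support $x^\star$.

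**Corollary 1** (Arbitrary kernels)**.** *Let $\gamma\ge1$ bound every $\gamma_T(k_j)$. Then $(3\gamma,\sqrt{3\gamma})$ is admissible. With $\rho=\rho_\infty(21\gamma/\alpha,\alpha)$ and probability at least $1-\delta$,*

$$R_T=O\Big(\Big(B+\sqrt{\min\{\gamma,\ln|\mathcal X|\}+\ln(T/\delta)}\Big)\sqrt{\gamma T/\alpha}+\rho T\sqrt\gamma\Big).$$

**Remark 1** (Comparison with the medoid)**.** Suppose a strict majority $G$ has $\varepsilon_j\le\rho$ and a known bound $\gamma$ on its information gains, as with a shared kernel. Discard the members with larger gain and take $\alpha=1/2$. Corollary 1 then gives (1) for distinct kernels, without the geometric assumption, knowledge of the errors, or the factor $\sqrt{|G|}$. The term $\ln T$ is absorbed, since $\gamma_T(k)\ge\frac12\ln(1+T)$ when $k(x,x)=1$ somewhere. On finite domains, $\gamma\sqrt T$ also improves to $\tilde O(\sqrt{\gamma T})$.

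If no bound is known, keep the $\lceil M/2\rceil$ members of smallest gain. Their gains are at most $\max_{j\in G}\gamma_T(k_j)$. When $|G|\ge2M/3$, a third of them lie in $G$, and $\alpha=1/3$ gives the same conclusion. For a bare majority, $\alpha=1/\lceil M/2\rceil$ costs a factor $\sqrt{|G|}$ in the stochastic term only.

**Corollary 2** (Pointwise errors)**.** *Take $\alpha=1/2$ and any functions $g_j\in\mathcal F_j$.*

*(a) If $\pi(\{j:|f(x)-g_j(x)|>\rho\})\le1/(28N)$ for every $x$, then $\Lambda\le A\rho$.*

*(b) If $\sum_j\pi_j(f(x)-g_j(x))^2\le\bar\rho^2$ for every $x$, then $\Lambda\le\sqrt{28N}\,\bar\rho$.*

In both cases every $\varepsilon_j$ may be of order one. For Matérn ensembles, the factor $\sqrt\gamma$ in the penalty also becomes logarithmic.

**Corollary 3** (Matérn ensembles)**.** *Let $k_j(x,x')=\kappa(\psi_j(x)-\psi_j(x'))$, where $\kappa$ is a fixed Matérn-$\nu$ kernel with $\kappa(0)=1$ and the maps $\psi_j:\mathcal X\to[0,1]^d$ are arbitrary. Let $\alpha T\ge2$. For some $s=O(\alpha^{-1}(\alpha T)^{d/(2\nu+d)}\ln T)$, Algorithm 1 with suitably rounded $\psi_j$ satisfies, with probability at least $1-\delta$,*

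$$R_T=O\Big(\big(B+\sqrt{\ln(T/\delta)}\big)\,\alpha^{-\frac{\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\sqrt{\ln T}+\rho_\infty(s,\alpha)\,T\sqrt{\ln T}\Big).$$

*The constants depend only on $\kappa$ and $d$.*

The maps $\psi_j$ cover longer lengthscales, coordinate subsets and input warpings. The power of $T$ is optimal [20]. This extends the rate of [7] from one globally accurate model with known error to locally accurate ensembles with unknown error.

**Remark 2** (Resampled hyperparameters)**.** Kernels that change over time are left open in [1, Remark 6]. Here the ensemble may be replaced at the start of each Step 2 by any data-dependent ensemble obeying the same $N,A,H$. Quorums in that step refer to the old ensemble and lists to the new one. Theorem 1 then holds with the largest $\Lambda$ among the ensembles used. The proof is unchanged, because Lemma 1 conditions on the past and Lemma 3 uses the old ensemble only through its quorum at $x^\star$.

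### 5.2 Decision Level Aggregation

Algorithm 1 uses the members' predictions. A decision-level rule may only *follow* one member per round, that is, evaluate its current proposal. We now let the members be arbitrary procedures. Let $n_j$ count how often member $j$ has been followed, and let $Y_j(n)$ be the sum of its first $n$ observations.

> **Algorithm 2** (Quorum race on $m$ members)
>
> Set $q=\lceil m/2\rceil$ and $b(0)=0$. For $n=1,2,\dots$, until $T$ evaluations are spent:
>
> 1. While fewer than $q$ members have $n_j=n$, follow a member that minimizes $Y_j(n_j)-b(n_j)$ among those with $n_j<n$.
> 2. Set $b(n)=\min\{Y_j(n):n_j=n\}$.

**Theorem 2** (Regret of the quorum race)**.** *No member is followed more than $\bar n=\lceil T/q\rceil$ times. Let $R^{(j)}$ be the total regret incurred while following $j$. With probability at least $1-\delta$, every set $G$ of more than $m/2$ members satisfies*

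$$R_T\le m\Big(2\max_{i\in G}R^{(i)}+4\sqrt{2\bar n\ln(2m/\delta)}+4B\Big).$$

The rule has no tuning parameter. Against a majority with regret $c\sqrt n$, the bound is linear in the unknown $c$, whereas the cost against a single learner is quadratic [10, 11].

**Corollary 4.** *Let the kernels satisfy $k_j(x,x)\le1$. Suppose at least $(1/2+\eta)M$ members have $\varepsilon_j\le\rho$ and $\gamma_T(k_j)\le\gamma$, where $\eta>0$ and $\gamma\ge1$. Race a uniformly random subset of size $m=\min\{M,\lceil\ln(1/\delta)/(2\eta^2)\rceil\}$, with $m\le T$. Let each member run the enlarged-confidence algorithm of [4] on its own evaluations. With probability at least $1-3\delta$,*

$$R_T=O\Big(\sqrt m\,\Big(B\sqrt{\gamma T}+\sqrt{(\ln(m/\delta)+\gamma)\gamma T}\Big)+\rho T\sqrt\gamma\Big).$$

## 6 Lower Bounds

**Theorem 3** (Limits of local specification)**.** *Let $N,T\ge1$ be integers, $0<\alpha\le1/2$ and $B=1$. For each item below there is an ensemble, with $(N,1)$ admissible and all $\gamma_T(k_j)\le\frac N2\ln(1+T)$, such that every algorithm has an objective $f$ with the stated properties.*

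*(a) $\rho_\infty(N/(4\alpha),\alpha)=\rho_2(N/(4\alpha),\alpha)=0$, and $\Pr(R_T=T)\ge1/2$.*

*(b) Some $g_j\in\mathcal F_j$ satisfy $|f-g_j|\le1$ and $\pi(\{j:g_j(x)\ne f(x)\})\le1/N$ for every $x$, and $\Pr(R_T=T)\ge1/2$.*

*(c) If $T\ge N/\alpha$: members of weight at least $\alpha$ have $\varepsilon_j=0$, and $\mathbb E R_T\ge\frac1{12}\sqrt{NT/\alpha}$.*

Thus exact fits on sets of $7N/\alpha$ points give regret $O(\beta\sqrt{NT/\alpha})$, while exact fits on sets of $N/(4\alpha)$ points give no guarantee. By (b), the tolerable pointwise outlier fraction in Corollary 2(a) is of order $1/N$. The same instance has $\bar\rho=N^{-1/2}$, so the factor $\sqrt N$ in Corollary 2(b) is also optimal. In terms of $\gamma_T$, these conclusions hold up to a factor $O(\ln T)$.

**Theorem 4** (Limits of black-box rules)**.** *Let $B=1$, $0\le\eta\le1/4$ and $\delta\le1/4$, and let $g=(1/2+\eta)M$ and $1\le r\le n$ be integers. Suppose that $\eta=0$ or*

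$$T/n\le\min\big\{M/8,\ \ln(1/(4\delta))/(48\eta^2)\big\}.$$

*Every decision-level rule has an instance of one of two kinds:*

*(a) $g$ members have zero regret, and $\Pr(R_T\ge r)\ge\delta$;*

*(b) $g$ members each have regret at most $3r\min\{1,t/n\}$ on their first $t$ proposals, for all $t$, and $\Pr(R_T\ge rT/n)\ge\delta$.*

A rule that does well on a perfect majority must therefore pay a factor of order $\min\{M,\eta^{-2}\ln(1/\delta)\}$ over the majority's regret elsewhere, for small $\delta$. This is the factor $m$ paid by the subsampled race. With exactly half the members accurate, the choice $n=r$ makes the regret in (b) linear.

## 7 Conclusion and Future Work

An ensemble supports optimization once a fraction $\alpha$ of it fits each set of about $N/\alpha$ points, and this size cannot be reduced by more than a constant factor. Open questions include adapting to $\alpha$ and finding conditions on a hyperprior that imply small local misspecification.

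**Limitations.** Algorithm 1 needs the horizon and a global search over $\mathcal X$. Its constants are not optimized, and we report no experiments. The members in Theorem 4 are abstract procedures rather than GPs.

## A Proofs

### A.1 Failure of the Medoid

**Proof of Proposition 1.** Let $\mathcal X=\{0,\frac12,1\}$, $f=(-1,0,-1)$ and $B=\sqrt3$. Take the kernel matrices

$$k_1=\mathrm{diag}(1,0,\tfrac12),\qquad k_2=\mathrm{diag}(\tfrac12,0,1),\qquad k_3=\mathrm{diag}(0,1,0).$$

Then $\varepsilon_1=\varepsilon_2=0$ and $\varepsilon_3=1$. Member $j$ maximizes $-\mu^j_{t-1}+(\beta^j_t+\varepsilon_j\sqrt t)\sigma^j_{t-1}$, where $\mu^j,\sigma^j$ are its posterior mean and standard deviation.

While only $\frac12$ has been evaluated, members 1 and 2 keep their priors and propose $0$ and $1$. Member 3 sees observations distributed as under the function $0\in\mathcal F_3$. Its confidence bound [1, Lemma 1] gives $|\mu^3_{t-1}|\le\beta^3_t\sigma^3_{t-1}$ for all $t$ with probability at least $1-\delta$. Its acquisition function is then positive at $\frac12$ and zero elsewhere. So the medoid is $\frac12$ in every round. ∎

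### A.2 Acquisition Level Aggregation

If $T<D$, then $R_T\le4BT\le\beta\sqrt{DT}$. We therefore assume $T\ge D$. Note that $D\ge1$.

**Two counts.** Each failed audit removes weight at least $\tau$, so a phase has at most $1/\tau\le3D$ failed audits. Each list $Z_j$ is irredundant, and each of its entries used $n_{\ell+1}\le T/D$ evaluations. Hence $|Z_j|\le N$. Each completed block raises $\sum_j\pi_j|Z_j|$ by at least $\tau$, so a phase has at most $N/\tau=3D$ completed blocks. The entries of a list are distinct, because a repeated point has a unit vector as a stencil.

Write $\bar\xi(z)=\bar y(z)-f(z)$. Call member $j$ *noisy in phase* $\ell\ge1$ if a stencil defining its current $U_j$ has $|\sum_ia_i\bar\xi(z_i)|>w_\ell/2$.

**Lemma 1** (Noise)**.** *With probability at least $1-\delta$, the following hold in every phase $\ell$ that is reached. (i) Every running sum of noise within an audit is at most $n_\ell w_\ell/2$ in absolute value. (ii) If $\ell\ge1$, the noisy members have weight at most $\tau$.*

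*Proof.* We have $n_\ell w_\ell/2=\beta\sqrt{n_\ell}/2$. By the Gaussian maximal inequality, each audit violates (i) with conditional probability at most $2e^{-\beta^2/8}$. There are at most $T$ audits, and $2Te^{-\beta^2/8}\le\delta/2$.

For (ii), draw the block noises of phase $\ell-1$ from a separate independent array. No decision in that phase reads the array. We may therefore condition on the lists and on the completion of the phase. The variables $\sqrt{n_\ell}\,\bar\xi(z)$ are then independent standard Gaussians.

Fix $j$, and let $\zeta$ be the vector of these variables on $Z_j$. If $j$ is noisy, then $|\langle a,\zeta\rangle|>\beta/2$ for one of its stencils. The stencil depends on $x$ only through $k_j(x,\cdot)$. If there are $Q$ such functions, a union bound gives probability at most $2Qe^{-\beta^2/8}$. In all cases $\|a\|_2\le1$, so the probability is also at most

$$\Pr(\|\zeta\|_2>\beta/2)\le e^{-\beta^2/16}\,\mathbb Ee^{\|\zeta\|_2^2/4}\le2^{N/2}e^{-\beta^2/16}.$$

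Thus $j$ is noisy with probability at most $2e^{H-\beta^2/16}\le\delta/(6T)$. By Markov's inequality, the noisy weight exceeds $\tau$ with probability at most $\delta/(2\alpha T)$. Summing over $L\le\alpha T$ phases gives $\delta/2$. ∎

We work on the event of Lemma 1 from now on.

**Lemma 2** (Audits)**.** *Consider an audit of $(x,u)$ in phase $\ell$. If it fails, then $f(x)>u$. If it passes, then $f(x)\le u+w_\ell$. If it uses $m$ evaluations, then $(m-1)(f(x)-u)\le n_\ell w_\ell$. Moreover, $f^\star\le f(\hat x)\le v$ at all times.*

*Proof.* After $i$ evaluations, the running sum is within $n_\ell w_\ell/2$ of $i(f(x)-u)$. Apply this at the time of failure, at $i=n_\ell$, and at $i=m-1$, respectively. The last claim holds initially. A pass in Step 1 gives $f(x)\le v-w_\ell$, which preserves it. ∎

Let $\ell^*$ be the largest $\ell\in\{0,\dots,L\}$ such that $\ell=0$ or $w_\ell\ge8\Lambda$.

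**Lemma 3** (The minimizer keeps its quorum)**.** *Throughout every phase $\ell\le\ell^*$, the pair $(x^\star,u)$ has a quorum for all $u\ge f^\star+2w_\ell$.*

*Proof.* We use induction on $\ell$. In phase 0 we have $U_j=2B\ge f$, so by Lemma 2 no pair with a quorum fails its audit. Also $2B\le f^\star+2w_0$.

Now let $1\le\ell\le\ell^*$ be reached. Since $v\ge f^\star$, the pair $(x^\star,v+2w_{\ell-1})$ had a quorum when Step 2 of phase $\ell-1$ ended. The stopping condition of that step forces $\pi(J(x^\star))<\tau$ for the final lists.

Let $Z$ consist of $x^\star$, the block points of phase $\ell-1$, and all points at which an audit fails in phase $\ell$. By the two counts, $|Z|\le6D+1\le7D$. This set is random, but Definition 1 covers every set of this size.

Let $p$ attain the minimum in $\Lambda$. Members of total weight at least $\alpha=3\tau$ have some $g_j\in\mathcal F_j$ with $\|f-g_j\|_{\ell_p(Z)}\le\rho_p(7D,\alpha)$. Delete from them the noisy members and those in $J(x^\star)$. The remaining set $W$ has weight at least $\tau$.

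Take $j\in W$ and a point $x\in Z$ that has a stencil $a$ on $Z_j\subseteq Z$. Put $m_j=f-g_j$. Then

$$\Big|m_j(x)-\sum_ia_im_j(z_i)\Big|\le2\Lambda .$$

For $p=\infty$ this uses $1+\|a\|_1\le2A$. For $p=2$ it uses $\|a\|_2\le1$ and the distinctness of the $z_i$. The reproducing property gives $|g_j(x)-\sum_ia_ig_j(z_i)|\le B2^{-\ell}\le w_\ell/4$. Since $j$ is not noisy,

$$\Big|f(x)-\sum_ia_i\bar y(z_i)\Big|\le2\Lambda+\frac{w_\ell}4+\frac{w_\ell}2\le w_\ell .$$

Hence $U_j\ge f$ on all of $Z$, including the points without a stencil. Since $j\notin J(x^\star)$, we also have $U_j(x^\star)\le f^\star+2w_\ell$.

If an audit of $(x,u)$ fails in phase $\ell$, then $x\in Z$ and $u<f(x)\le U_j(x)$. So no member of $W$ is ever removed in this phase, and $W$ provides the quorum. ∎

**Proof of Theorem 1.** Let $v_t$ be the value of $v$ when $x_t$ is evaluated. We split

$$R_T=\sum_t\big(f(x_t)-v_t\big)+\sum_t\big(v_t-f^\star\big).$$

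We will use $n_\ell w_\ell=\beta2^\ell\ge4B$ and

$$\sum_{\ell\le L}Dn_\ell w_\ell\le2\beta D2^L\le2\beta\sqrt{DT}.\tag{2}$$

*First sum.* Consider any phase $\ell$. Every audited pair has $u\le v+2w_\ell$. By Lemma 2, an audit with $m$ evaluations contributes

$$(m-1)(f(x)-u)+(m-1)(u-v)+(f(x)-v)\le n_\ell w_\ell+2n_\ell w_\ell+4B\le4n_\ell w_\ell .$$

A passed audit in Step 1 contributes at most zero. A passed audit in Step 2 has $f(x)\le v+3w_\ell$ and uses $5n_\ell$ evaluations together with its block, so the two contribute at most $15n_\ell w_\ell$. At most one operation is cut off by the horizon. The phase therefore contributes at most

$$(3D\cdot4+3D\cdot15+15)\,n_\ell w_\ell\le72Dn_\ell w_\ell .$$

The final evaluations of $\hat x$ contribute at most zero. By (2), the first sum is at most $144\beta\sqrt{DT}$.

*Second sum.* When Step 1 of a phase $\ell\le\ell^*$ ends, $(x^\star,v-2w_\ell)$ has no quorum. Lemma 3 then gives

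$$v<f^\star+4w_\ell.\tag{3}$$

Since $v$ never increases, $v-f^\star\le8w_\ell$ throughout each phase $\ell\le\ell^*$. For $\ell=0$ this follows from $4B\le w_0$. Such a phase thus has at most 8 passes in Step 1, and it lasts at most $(8+3D+15D+5)n_\ell\le31Dn_\ell$ rounds. By (2), these phases contribute at most $496\beta\sqrt{DT}$.

By (3), all later rounds together contribute at most $4w_{\ell^*}T$. If $\ell^*<L$, then $w_{\ell^*}<16\Lambda$. If $\ell^*=L$, then $w_{\ell^*}\le2\beta\sqrt{D/T}$. Altogether,

$$R_T\le(144+496+8)\,\beta\sqrt{DT}+64T\Lambda .\qquad∎$$

**Proof of Corollary 2.** Let $|Z|\le14N$. In (a), the members with an error above $\rho$ somewhere on $Z$ have weight at most $1/2$. In (b), $\sum_j\pi_j\|f-g_j\|^2_{\ell_2(Z)}\le14N\bar\rho^2$, and Markov's inequality applies. ∎

### A.3 Capacity Bounds

**Lemma 4.** *Let $z_1,\dots,z_r$ be irredundant at resolution $n$, with kernel matrix $K$ and $1\le r\le A^2+1$. Then $r\ln2<\ln\det(I+nK)$.*

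*Proof.* With noise variance $1/n$, the posterior variance of $z_i$ given its predecessors is

$$\sigma_i^2=\min_a\Big\{\Big\|k(z_i,\cdot)-\sum_{l<i}a_lk(z_l,\cdot)\Big\|_k^2+\frac{\|a\|_2^2}n\Big\}.$$

If $\sigma_i^2\le1/n$, the minimizer is a stencil, because $\|a\|_1\le\sqrt{i-1}\,\|a\|_2\le A$. So $n\sigma_i^2>1$ for all $i$. Taking Schur complements gives $\det(I+nK)=\prod_i(1+n\sigma_i^2)>2^r$. ∎

**Proof of Corollary 1.** Let $N=A^2=3\gamma$. Suppose an irredundant list with $rn\le T$ is longer than $N$, and truncate it to $r=\lfloor N\rfloor+1$. The design that repeats each entry $n$ times shows $\ln\det(I+nK)\le2\gamma$. Lemma 4 gives $r<2\gamma/\ln2<N$, a contradiction. Now apply Theorem 1. ∎

**Proof of Corollary 3.** Below, $C$ denotes constants depending only on $\kappa$ and $d$. The spectral density $S$ of $\kappa$ satisfies $S(\omega)\le C|\omega|^{-2\nu-d}$. Use the features $\phi(u)=e^{\mathrm i\omega\cdot u}$ in $L^2(S)$, regarded as a real Hilbert space.

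*Local approximation.* On a cube with center $c$ and diameter $h$, approximate $\phi(u)$ by

$$e^{\mathrm i\omega\cdot c}\,\mathbf 1\{|\omega|\le1/h\}\sum_{l\le\lfloor\nu\rfloor}\frac{(\mathrm i\omega\cdot(u-c))^l}{l!}.$$

These approximants lie in a real subspace of dimension at most $Q=\binom{\lfloor\nu\rfloor+d}{d}$. The pointwise error is at most $\min\{1,(h|\omega|)^{\lfloor\nu\rfloor+1}\}$. Since $\lfloor\nu\rfloor+1>\nu$, its squared norm is at most $Ch^{2\nu}$. So $[0,1]^d$ splits into at most $Cn^{d/(2\nu)}$ cubes on each of which the squared error is at most $1/(4n)$.

*Counting.* Set $A^2=3Q\ln(1+T)$ and take an irredundant list with $rn\le T$. The entries mapped into one cube again form an irredundant list. Suppose there are more than $A^2$ of them, and keep the first $r'=\lfloor A^2\rfloor+1$.

Projecting onto the subspace splits their kernel matrix as $K_1+K_2$. Both parts are positive semidefinite, with $\operatorname{rank}K_1\le Q$, $\operatorname{tr}K_1\le r'$ and $n\operatorname{tr}K_2\le r'/4$. By Lemma 4,

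$$r'\ln2<\ln\det(I+nK_1)+n\operatorname{tr}K_2\le Q\ln(1+T)+r'/4 .$$

This gives $r'<A^2$, a contradiction. Hence $r\le Cn^{d/(2\nu)}\ln(1+T)$.

For large enough $C$, the choice $N=C(\alpha T)^{d/(2\nu+d)}\ln(1+T)$ is therefore admissible, because $n\le\alpha T/N$ implies $n\le(\alpha T)^{2\nu/(2\nu+d)}$.

*Rounding.* The tail bound on $S$ gives $\|\phi(u)-\phi(u')\|^2\le C|u-u'|^{\min\{\nu,1\}}$. Round each $\psi_j$ to a grid of $T^{O(1)}$ points, so that the features move by at most $1/T$. Admissibility persists, since the maps were arbitrary, and now $H=O(\ln T)$.

The functions in $\mathcal F_j$ are $\langle\theta,\phi(\psi_j(\cdot))\rangle$ with $\|\theta\|\le B$, so rounding increases $\rho_\infty$ by at most $B/T$. Theorem 1 gives the claim, with the extra term $64AB$ absorbed. ∎

### A.4 Decision Level Aggregation

**Proof of Theorem 2.** Level $n$ makes an evaluation only if $q(n-1)<T$, so $n\le\bar n$.

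Let $R_j(n)$ be the regret of the first $n$ evaluations of member $j$, and put $\zeta=\sqrt{2\bar n\ln(2m/\delta)}$. Give each member its own noise sequence. By the Gaussian maximal inequality, with probability at least $1-\delta$,

$$|Y_j(n)-nf^\star-R_j(n)|\le\zeta\quad\text{for all $j$ and all $n$ that $j$ reaches.}$$

Fix $G$ and put $R=\max_{i\in G}R^{(i)}$. We have $|G|\ge q$ and $m-|G|\le q-1$. The $q$ members that define $b(n)$ therefore include one from $G$, and

$$nf^\star-\zeta\le b(n)\le nf^\star+R+\zeta .$$

Consider the moment just before member $j$ is followed for the last time. Fewer than $q$ members have reached the current level, so some $i\in G$ is eligible. By the selection rule,

$$Y_j(n_j)-b(n_j)\le Y_i(n_i)-b(n_i)\le R+2\zeta .$$

Hence $R_j(n_j)\le2R+4\zeta$. The last evaluation adds at most $4B$. Summing over $j$ proves the claim. ∎

**Proof of Corollary 4.** If $m=M$, the accurate members form a strict majority. Otherwise, Hoeffding's inequality for sampling without replacement [22] shows that they fail to do so with probability at most $e^{-2m\eta^2}\le\delta$.

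By [4, Theorem 1] and the remark following it, a member with known error $\varepsilon_j\le\rho$ has, with probability at least $1-\delta/m$, regret

$$O\Big(B\sqrt{\gamma\bar n}+\sqrt{(\ln(m/\delta)+\gamma)\gamma\bar n}+\rho\bar n\sqrt\gamma\Big)$$

over its first $\bar n\le T$ evaluations. Take a union bound, insert this into Theorem 2, and use $\bar n\le3T/m$ and $m\le\sqrt{mT}$. ∎

### A.5 Lower Bounds

**Proof of Theorem 3.** A labeling $c:\mathcal X\to\{0,1,\dots,N\}$ defines the kernel $k_c(x,x')=\mathbf 1\{c(x)=c(x')\ne0\}$. A point with label $0$ or with a repeated label is resolved, so $(N,1)$ is admissible. The rank is at most $N$, so $\gamma_T(k_c)\le\frac N2\ln(1+T)$.

*(a) and (b).* Let $\mathcal X=\{1,\dots,2T\}$ and $f_i=-\mathbf 1_{\{i\}}$. Under the objective $0$, some point $i$ is evaluated with probability at most $1/2$. The runs under $0$ and $f_i$ agree until $i$ is evaluated. Hence $\Pr(R_T=T)\ge1/2$ under $f_i$, for any ensemble that does not depend on $i$.

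Let the ensemble consist of all labelings. Under $\pi$, let the labels be independent, with each nonzero value having probability $z/N$. Put $g_c=-k_c(i,\cdot)$, which has norm at most 1.

For (a), take $z=2\alpha$ and $|Z|\le N/(4\alpha)$. We have $g_c=f_i$ on $Z$ whenever $c(i)\ne0$ and no point of $Z\setminus\{i\}$ has the label $c(i)$. This event has weight at least $z(1-|Z|z/N)\ge\alpha$.

For (b), take $z=1$. Then $g_c(i)=f_i(i)$ always, and at each $x\ne i$ the two functions differ, by exactly one, with weight $1/N$.

*(c).* We use the standard multi-armed argument [21, Chapter 15]. Take $M=\lfloor1/\alpha\rfloor$ equally weighted members and $K=MN$ points. Each member labels its own $N$ points by $1,\dots,N$ and all others by $0$. Let $\Delta=\frac12\sqrt{K/T}$ and $f_i=-\Delta\mathbf 1_{\{i\}}$. Each $f_i$ lies in the class of a member of weight $1/M\ge\alpha$.

Let $T_i$ count the evaluations of $i$, and let $\mathbb E_0$ refer to the objective $0$. Pinsker's inequality gives $\mathbb E_iT_i\le\mathbb E_0T_i+\frac{T\Delta}2\sqrt{\mathbb E_0T_i}$. Since $K\ge2$, the average over $i$ is at most $T/K+T/4\le3T/4$. So some $i$ has expected regret at least $\Delta T/4=\sqrt{KT}/8$. Finally, $K\ge N/(2\alpha)$. ∎

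**Proof of Theorem 4.** Let $\mathcal X$ consist of the pairs $(j,t)$ with $j\le M$ and $t\le T+n+r$. Member $j$ proposes $(j,t)$ when it has been followed $t-1$ times. Draw a set $S$ of members uniformly, of size $M-g$ in world 1 and of size $g$ in world 2.

In both worlds, set $f(j,t)=1$ for $j\in S$ and $n<t\le n+r$. In world 2 only, set $f(j,t)=-r/n$ for $j\in S$ and $t>n+r$. Let $f$ vanish elsewhere. Let $\mathcal E$ be the event that no member of $S$ is followed $n+r$ times.

In world 1, the $g$ members outside $S$ have zero regret, and $R_T\ge r$ on $\mathcal E^c$. In world 2, each member of $S$ has regret $tr/n$ for $t\le n$, and at most $(n+r)r/n+r\le3r$ in total. There $R_T\ge rT/n$ on $\mathcal E$.

Record the bit $\mathbf 1\{j\in S\}$ whenever a member $j$ is followed for the $(n+1)$-th time. In both worlds, $\mathbf 1_{\mathcal E}$ is the same function of the noise, the rule's randomness, and at most $T/n$ such bits. The bits are draws without replacement, and for $\eta=0$ their laws in the two worlds coincide.

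Let $\eta>0$. After any history of at most $M/8$ draws, the conditional success probabilities $p_1,p_2$ satisfy $|p_2-p_1|\le16\eta/7$ and $p_1\in[1/8,5/8]$. Each draw therefore adds at most

$$\frac{(p_2-p_1)^2}{p_1(1-p_1)}\le48\eta^2$$

to the Kullback–Leibler divergence. In either case the total is $\mathrm{KL}\le\ln(1/(4\delta))$. The Bretagnolle–Huber inequality [21, Theorem 14.2] gives

$$\Pr\nolimits_1(\mathcal E^c)+\Pr\nolimits_2(\mathcal E)\ge\tfrac12e^{-\mathrm{KL}}\ge2\delta .$$

One of the two terms is at least $\delta$. By averaging, the same holds for some fixed $S$ in that world. ∎
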